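\documentclass[a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\trd}{\rho_{\textup{tar}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\dkl}{D_{KL}}
\DeclareMathOperator{\sech}{sech}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Kullback--Leibler Descent of KDE Particle Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Counterexamples, a Corrected Theorem \& a Short Proof}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Abstract.}
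Let particles move along the difference between a target score and the score of
their own kernel density estimate. The main theorem of \citet{klebanov} asserts
that, for small bandwidths, the Kullback--Leibler divergence of the estimate from
the target has a nonpositive time derivative. We show that this is false as
stated, even for the standard Gaussian kernel. It becomes true if the gradient of
the kernel vanishes at the origin and at least one particle is not a critical
point of the target, and neither condition can be omitted. The proof rests on one
integration by parts against a fixed cutoff function and gives the exact limit of
the derivative. We also correct the companion result for infinite ensembles.

\smallskip
\noindent\textbf{Keywords.} kernel density estimation $\bullet$ particle flows
$\bullet$ variational inference

\smallskip
\noindent\textbf{2010 Mathematics Subject Classification.} 65C35 $\bullet$ 62G07
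\end{abstract}

\section{Introduction}

Deterministic particle methods for approximating a density $\trd$ on $\R^d$ often
imitate Langevin diffusion by replacing the noise with a repulsion computed from
a kernel density estimate (KDE). Given a kernel $\kappa$, a bandwidth $h>0$ and
$\kappa^h=h^{-d}\kappa(\cdot/h)$, the particles start at $X_1,\dots,X_J$ and obey
\begin{equation}\label{eq:flow}
\dot X_j(t)=v_t^h(X_j(t)),\qquad
v_t^h=\nabla\log\frac{\trd}{q_t^h},\qquad
q_t^h=\frac1J\sum_{j=1}^J\kappa^h(\cdot-X_j(t)).
\end{equation}
\citet{klebanov} proposes to use the mixture $q_t^h$ itself as a variational
approximation of $\trd$. The main result supporting this, Theorem~5.2 there,
states that under two decay conditions, recalled in Section~\ref{sec:notation},
every initial configuration satisfies
\begin{equation}\label{eq:claim}
D^h\coloneqq-\frac{\mathrm d}{\mathrm dt}\Big|_{t=0}\dkl(q_t^h\,\|\,\trd)\ge0
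\qquad\text{for all sufficiently small }h>0.
\end{equation}
Writing $s=\nabla\log\trd$, our findings are the following.

\begin{enumerate}[label=(\Alph*)]
\item \textbf{The statement is false, so it has no proof at its printed strength.}
\begin{itemize}
\item It fails for one particle, a Gaussian target and an off-centre Gaussian
kernel.
\item It fails for the standard Gaussian kernel and two particles at the modes of
a double-well target. Here $D^h<0$ for \emph{every} $h>0$.
\end{itemize}
\item \textbf{The corrected statement has a short proof.}
\begin{itemize}
\item If $\nabla\kappa(0)=0$, as for every even kernel, then
$D^h\to J^{-1}\sum_j\norm{s(X_j)}^2$ as $h\to0$. Hence \eqref{eq:claim} holds
strictly whenever some particle is not a critical point of $\trd$.
\item If $\nabla\kappa(0)\ne0$, the same computation gives the limit of $hD^h$,
which can have either sign.
\end{itemize}
\end{enumerate}
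The difficulty is that $v_0^h$ becomes steeper as $h\to0$, so its continuity says
little about its averages against $\kappa^h$. However,
$q_0^hv_0^h=q_0^hs-\nabla q_0^h$ is \emph{linear} in $q_0^h$. Testing it against a
fixed cutoff function gives the limit of these averages at once. This replaces the
continuity radii and the balancing of constants in the original argument.

After a review of the literature in Section~\ref{sec:related} and of the setting
in Section~\ref{sec:notation}, we derive a formula for $D^h$ in
Section~\ref{sec:dissipation}. The counterexamples and the corrected theorems, for
finite and for infinite ensembles, make up Section~\ref{sec:small}.
Section~\ref{sec:conclusion} lists what is left open, and
Appendix~\ref{app:proofs} contains the remaining proofs.

\section{Related Work}\label{sec:related}

Velocities of the form \eqref{eq:flow} go back to the diffusion velocity method of
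\citet{degond}. The question studied here, the tail condition \eqref{eq:tail} and
the formula for $D^h$ in Section~\ref{sec:dissipation} are due to
\citet{klebanov}. We rederive the formula and use no result of that paper.

Steepest descent of $\dkl(q_t^h\|\trd)$ in the particle positions follows a kernel
average of $v_t^h$ rather than $v_t^h$ itself; see \citet{lambert} and
\citet{huix}, the latter of whom prove a descent lemma for that scheme.
\citet{gretton} observe that this distinction leaves a similar dissipation claim
for drifting models unproved. \citet{bala} studies \eqref{eq:flow} with a smoothed
target through a different quantity, the entropy of the joint law of the
particles. That analysis also integrates by parts against the KDE, and it notes
that Taylor estimates of kernel averages can deteriorate as $h\to0$. We know of no
earlier counterexample to \eqref{eq:claim} and of no other proof of a corrected
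version.

Removing a score by partial integration is the familiar device behind score
matching \citep{hyvarinen} and Stein variational gradient descent \citep{liu}. The
cube argument in Appendix~\ref{app:printed} is the covering lemma of kernel
regression \citep{devroye}.

\section{Preliminaries and Notation}\label{sec:notation}

All densities are smooth and strictly positive. Besides the \emph{finite ensemble}
\eqref{eq:flow}, with initial law $\mu=J^{-1}\sum_j\delta_{X_j}$, we consider the
\emph{infinite ensemble}, whose initial law $\mu$ has a density $\rho$. There
$X(0)\sim\rho$ and $\dot X(t)=v_t^h(X(t))$, with $v_t^h$ defined as before from
$q_t^h(x)=\E[\kappa^h(x-X(t))]$. We omit the index $t=0$ and put
\[
g^h(y)=\int\kappa^h(x-y)\,v^h(x)\rd x,\qquad
m^h(x)=\int\kappa^h(x-y)\,v^h(y)\,\mu(\mathrm dy).
\]
The two hypotheses of \citet[Theorem~5.2]{klebanov} are
\begin{gather}
\tau_\varepsilon^h(y)\coloneqq
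\int_{\norm{x-y}>\varepsilon}\kappa^h(x-y)\,\norm{v^h(x)}\rd x
\xrightarrow{h\to0}0\qquad(\varepsilon>0,\ y\in\R^d),\label{eq:tail}\\
\kappa(x)\,\big|\log(q^h/\trd)(x)\big|=o(\norm{x}^{1-d})
\qquad(\norm x\to\infty).\label{eq:decay}
\end{gather}
That paper also assumes throughout, without specifying rates, that densities and
their gradients decay fast enough. We adopt this convention in the following
precise form.
\begin{enumerate}[label=(S\arabic*)]
\item $\kappa(x)+\norm{\nabla\kappa(x)}=o(\norm{x}^{-1})$. For an infinite
ensemble, $\rho$ and $\nabla\rho$ are bounded.
\item For each fixed small $h$, the flow exists and $\dkl(q_t^h\|\trd)$ is finite
near $t=0$. The derivatives of $q_t^h$ and $\dkl(q_t^h\|\trd)$ at $t=0$ may be
taken under the integral sign.
\item For an infinite ensemble and each fixed small $h$, the function
$\kappa^h(x-y)\norm{v^h(x)}\norm{v^h(y)}\rho(y)$ is integrable on
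$\R^d\times\R^d$.
\end{enumerate}
Conditions (S2) and (S3) permit the interchanges that the original proofs also
make. They involve no uniformity in $h$.

\begin{remark}\label{rem:poly}
For a finite ensemble, all conditions of this section hold if $\kappa$ decays
faster than every power and $s$ and $\nabla\log\kappa$ grow at most polynomially.
Indeed, $\nabla\log q_t^h$ is a convex combination of the scores of the mixture
components, so $\norm{v_t^h(x)}\le Ch^{-p}(1+\norm x)^p$ for some $C,p$, all
$h\le1$ and $t$ near $0$. Hence
\[
\tau_\varepsilon^h(y)\le
C_y\,h^{-p}\int_{\norm z>\varepsilon/h}(1+\norm z)^p\kappa(z)\rd z\to0 .
\]
For fixed $h$, and uniformly for $t$ near $0$, the function $\log(q_t^h/\trd)$
grows at most polynomially, while $\kappa$, $\nabla\kappa$, $q_t^h$ and
$\partial_tq_t^h$ decay faster than every power. This gives \eqref{eq:decay}, (S1)
and, by dominated convergence, (S2).
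\end{remark}

\section{Continuity Equation and Dissipation}\label{sec:dissipation}

The KDE obeys a continuity equation with flux $m^h$. This expresses $D^h$ as the
inner product of the velocity with its kernel average.

\begin{proposition}\label{prop:D}
For a finite ensemble, assume \eqref{eq:tail} at $y=X_1,\dots,X_J$. For an
infinite ensemble, assume that, for small $h$, $v^h\in L^1_\rho$ and
\begin{equation}\label{eq:flux}
\norm{m^h(x)}\,\big|\log(q^h/\trd)(x)\big|=o(\norm{x}^{1-d}).
\end{equation}
Then, for all sufficiently small $h$,
\begin{equation}\label{eq:D}
D^h=\int (v^h)^\top g^h\rd\mu .
\end{equation}
\end{proposition}

\begin{proof}
Let $\ell=1+\log(q^h/\trd)$, so that $\nabla\ell=-v^h$. By (S2),
$\partial_tq_t^h|_{t=0}=-\diver m^h$ and
\[
D^h=\int\ell\,\diver m^h=\int (m^h)^\top v^h=\int (v^h)^\top g^h\rd\mu .
\]
The last step is Fubini's theorem, which applies by \eqref{eq:tail} or (S3). The
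middle step is the divergence theorem on large balls. Its boundary terms vanish
along a sequence of radii, because the spherical integrals of an integrable
function do. In the finite case apply this to $\norm{\ell m^h}\le C_h\,q^h|\ell|$,
which is integrable since $\dkl(q^h\|\trd)<\infty$. In the infinite case apply it
to $\norm{m^h}$ and use \eqref{eq:flux}.
\end{proof}

\section{The Effects of a Small Bandwidth}\label{sec:small}

\subsection{Finite ensembles}

We begin with two counterexamples to \eqref{eq:claim} in dimension $d=1$. By
Remark~\ref{rem:poly}, both satisfy every hypothesis of
\citet[Theorem~5.2]{klebanov}.

\begin{example}[Off-centre kernel]\label{ex:shift}
Let $\kappa=\trd=\mathcal N(1,1)$, $J=1$ and $X_1=0$. Then
$q_t^h=\mathcal N(X_1(t)+h,h^2)$, so $\dot X_1(0)=1-1/h$, and
$\dkl(q_t^h\|\trd)$ equals $\frac12(X_1(t)+h-1)^2$ plus a term independent of $t$.
Hence $D^h=-(1-h)^2/h<0$ for all $h\ne1$.
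\end{example}

\begin{example}[Particles at the modes]\label{ex:well}
Let $\kappa=\mathcal N(0,1)$, $\trd(x)\propto\exp(x^2/2-x^4/4)$, $J=2$ and
$(X_1,X_2)=(-1,1)$. Since $q^h(x)\propto e^{-x^2/(2h^2)}\cosh(x/h^2)$,
\[
v^h(x)=x-x^3+h^{-2}\big(x-\tanh(x/h^2)\big),\qquad\text{so that}\qquad v^h(1)>0 .
\]
Let $Z\sim\mathcal N(0,1)$. Using $1-\tanh u=e^{-u}/\cosh u\le e^{-u}$ and then
$\max_{u>0}u^2e^{-u/2}=16e^{-2}$, we get
\[
g^h(1)=-3h^2+h^{-2}\,\E\Big[1-\tanh\frac{1+hZ}{h^2}\Big]
\le-3h^2+h^{-2}e^{-1/(2h^2)}\le(16e^{-2}-3)h^2<0 .
\]
Both $v^h$ and $g^h$ are odd, so \eqref{eq:D} gives $D^h=v^h(1)g^h(1)<0$ for every
$h>0$. The particles repel each other, whereas lowering the divergence would
require them to approach.
\end{example}

Excluding these two phenomena restores the statement. Condition \eqref{eq:decay}
is not needed.

\begin{theorem}\label{thm:finite}
Let $X_1,\dots,X_J\in\R^d$ be arbitrary, not necessarily distinct, and assume
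\eqref{eq:tail} at these points. Put $a=\nabla\log\kappa(0)$ and
$\bar s=J^{-1}\sum_js(X_j)$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $a=0$, then
\[
\lim_{h\to0}D^h=\frac1J\sum_{j=1}^J\norm{s(X_j)}^2 .
\]
In particular, if $s(X_j)\ne0$ for some $j$, there is $h_*>0$ such that
$\frac{\mathrm d}{\mathrm dt}\big|_{t=0}\dkl(q_t^h\|\trd)<0$ for all
$0<h\le h_*$.
\item If $a\ne0$, then $\lim_{h\to0}hD^h=-a^\top\bar s$. Thus \eqref{eq:claim}
holds if $a^\top\bar s<0$ and fails if $a^\top\bar s>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:finite}.
\end{proof}

\begin{remark}\leavevmode
\begin{itemize}
\item The sign of $D^h$ is left undecided only when the relevant limit is zero,
and then \eqref{eq:claim} can fail. For (a) this is Example~\ref{ex:well}. For
(b), take the target of that example, $\kappa=\mathcal N(1,1)$ and one particle at
$0$. Then $v^h(0)=-1/h$ and $g^h(0)=h-4h^3$, so $D^h=4h^2-1$.
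\item If $a\ne0$, every target has a point where $a^\top s>0$, since otherwise
$\trd$ would be monotone on all lines parallel to $a$ and hence not integrable. A
single particle at such a point violates \eqref{eq:claim} whenever \eqref{eq:tail}
holds.
\item The original proof chooses $\varepsilon$ such that
$v^h(X_j)^\top v^h(X_j+x)\ge\frac12\norm{v^h(X_j)}^2$ for $\norm x\le\varepsilon$.
It then shrinks $h$ until this ball carries half the mass of $\kappa^h$. But
$\varepsilon$ depends on $h$. For the standard Gaussian kernel and one particle
with $s(X_1)\ne0$, the field $v^h(X_1+x)=s(X_1+x)+x/h^2$ is $O(h^2)$ at
$x=-h^2s(X_1)$. So $\varepsilon=O(h^2)$ and the ball has mass $O(h^d)$. That
argument therefore does not establish the corrected statement either.
\end{itemize}
\end{remark}

\subsection{Infinite ensembles}

Theorem~5.4 of \citet{klebanov} asserts \eqref{eq:claim} for an arbitrary initial
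density $\rho$. Again it is simplest to compute the limit of $D^h$, which is now
the relative Fisher information. Set $v^0=g^0=\nabla\log(\trd/\rho)$.

\begin{theorem}\label{thm:infinite}
For an infinite ensemble, suppose that
\begin{enumerate}[label=\textup{(\roman*)}]
\item \eqref{eq:tail} holds locally uniformly in $y$;
\item for each $\delta>0$ there is a compact set $K$ with
$\int_{\R^d\setminus K}\rho\,\norm{g^h}^2\le\delta$ for all sufficiently small
$h\ge0$, and $M\coloneqq\limsup_{h\to0}\norm{v^h}_{L^2_\rho}<\infty$;
\item \eqref{eq:flux} holds for small $h$.
\end{enumerate}
Then $\lim_{h\to0}D^h=\norm{v^0}_{L^2_\rho}^2$. In particular, \eqref{eq:claim}
holds strictly if $\rho\ne\trd$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:infinite}.
\end{proof}

\begin{remark}\label{rem:printed}
The original proof relies on (i)--(iii), but its printed hypotheses differ
slightly. There, (i) is pointwise in $y$, and (ii) has $v^h\in L^2_\rho$ without a
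uniform bound. In (iii), the flux is written with $\kappa$ in place of $\kappa^h$,
and $\rho v^h,\diver(\rho v^h)\in L^1$ is also required. If $\kappa$ is radially
nonincreasing and $\nabla\log\rho\in L^2_\rho$, the printed forms of (i) and (ii)
imply ours (Appendix~\ref{app:printed}). We do not claim this implication in
general.
\end{remark}

Under either reading, the case $\rho=\trd$ must be excluded.

\begin{proposition}\label{prop:equilibrium}
For $d=1$ there are an even kernel $\kappa$ and a density $\rho=\trd$, both
decaying exponentially together with their first derivatives, such that $D^h<0$
along a sequence $h\to0$. They satisfy \textup{(S1)--(S3)} and both forms of
\textup{(i)--(iii)}.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:equilibrium}.
\end{proof}

\section{Conclusion and Outlook}\label{sec:conclusion}

For even kernels, descent at small bandwidths follows from an explicit limit: the
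mean squared target score for a finite ensemble, and the relative Fisher
information for an infinite one. When this limit vanishes, descent can fail. Like
the original statements, our results concern a single instant, and $h_*$ depends
on the configuration. They do not show that the particles converge. We also leave
open whether the exception $\rho=\trd$ is needed for the Gaussian kernel, since
our example uses a kernel whose Fourier transform changes sign.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

Fix a particle position $y$, and let $n$ be the number of particles located there.
By (S1),
\begin{equation}\label{eq:vlimit}
v^h(y)=s(y)-\frac1h\,\frac{\sum_i\nabla\kappa((y-X_i)/h)}{\sum_i\kappa((y-X_i)/h)}
=s(y)-\frac1h\,\frac{n\nabla\kappa(0)+o(h)}{n\kappa(0)+o(h)}
=s(y)-\frac ah+o(1).
\end{equation}
Choose $\varepsilon>0$ and $\varphi\in C_c^\infty(\R^d;[0,1])$, independently of
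$h$, such that $\varphi=1$ on the $\varepsilon$-ball around $y$ and $\varphi=0$ on
the $\varepsilon$-balls around all $X_i\ne y$. Then
$\int\kappa^h(\cdot-X_i)\,\varphi\,v^h$ differs from $\varphi(X_i)g^h(X_i)$ by at
most $\tau_\varepsilon^h(X_i)=o(1)$. Averaging over $i$ and integrating by parts,
\[
\frac nJ\,g^h(y)+o(1)=\int\varphi\,q^hv^h=\int\varphi\,(q^hs-\nabla q^h)
=\int q^h\,(\varphi s+\nabla\varphi)\xrightarrow{h\to0}\frac nJ\,s(y),
\]
because $q^h\to\mu$ weakly and $\varphi s+\nabla\varphi$ is bounded and
continuous. Thus $g^h(y)\to s(y)$. Inserting this and \eqref{eq:vlimit} into
\eqref{eq:D} gives
\[
D^h=\frac1J\sum_{j=1}^J\Big(s(X_j)-\frac ah+o(1)\Big)^{\!\top}\big(s(X_j)+o(1)\big),
\]
which proves (a) and (b). \qed

\subsection{Proof of Theorem~\ref{thm:infinite}}\label{app:infinite}

Since $\rho$ and $\nabla\rho$ are bounded and continuous, $q^h\to\rho$ and
$\nabla q^h\to\nabla\rho$ locally uniformly. As $\rho>0$, also $v^h\to v^0$ locally
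uniformly. By (i),
\[
g^h(y)=\int_{\norm z\le1/h}\kappa(z)\,v^h(y+hz)\rd z+O\big(\tau_1^h(y)\big)
\to v^0(y)
\]
locally uniformly as well. Given $\delta$, take $K$ from (ii) and split
\eqref{eq:D}. The integral over $K$ tends to $\int_K\rho\norm{v^0}^2$, which is
within $\delta$ of $\norm{v^0}^2_{L^2_\rho}$. By the Cauchy--Schwarz inequality,
the rest has modulus at most $(M+o(1))\sqrt\delta$. Let $\delta\to0$. Finally,
$v^0=0$ only if the probability densities $\rho$ and $\trd$ coincide. \qed

\subsection{Proof of the implication in Remark~\ref{rem:printed}}\label{app:printed}

For (i), let $\norm y\le R$, put $L=2dR+1$, and let $y_1,\dots,y_{2d}$ be the
points $\pm2\sqrt d\,Re_k$ on the coordinate axes. If $\norm x>L$, some $y_i$
satisfies $x^\top y_i\ge2R\norm x$, and then
$1<\norm{x-y_i}^2\le\norm x^2-2R\norm x\le\norm{x-y}^2$. Since $\kappa$ is radially
nonincreasing,
\[
\tau_1^h(y)\le\sum_i\tau_1^h(y_i)
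+\sup_{\norm x\le L}\norm{v^h(x)}\int_{\norm z>1/h}\kappa(z)\rd z .
\]
This bound is independent of $y$. It tends to zero, because the locally uniform
convergence of $v^h$ shown above used only (S1).

For (ii), Jensen's inequality gives
$\norm{\nabla\log q^h}^2\le\big((\rho\norm{\nabla\log\rho}^2)*\kappa^h\big)/q^h$.
Tile $\R^d$ by cubes $Q$ of side $h$. On $Q$ we have $q^h\ge ch^{-d}\int_Q\rho$,
where $c=\min_{[-1,1]^d}\kappa$. Hence, for all $x$ and $h$,
\[
\int\frac{\kappa^h(y-x)\rho(y)}{q^h(y)}\rd y
\le\frac1c\sum_Q\sup_{y\in Q}\kappa\Big(\frac{y-x}h\Big)
\le\frac1c\int\sup_{\norm{z'-z}\le\sqrt d}\kappa(z')\rd z\eqqcolon C,
\]
and $C<\infty$ by radial monotonicity. Therefore
$\norm{\nabla\log q^h}_{L^2_\rho}^2\le C\norm{\nabla\log\rho}_{L^2_\rho}^2$, and
$v^h=v^0+\nabla\log\rho-\nabla\log q^h$ is bounded in $L^2_\rho$. \qed

\subsection{Proof of Proposition~\ref{prop:equilibrium}}\label{app:equilibrium}

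Let $\kappa(z)\propto\sech(z-\pi)+\sech(z+\pi)$ and $Z\sim\kappa$, so that
$\lambda\coloneqq\E[\cos Z]=-\sech(\pi/2)<0$. The set
$\Psi=\{\psi\in C^\infty(\R):|\psi|\le1,\ |\psi'|\le1\}$ is completely metrizable
under locally uniform convergence of all derivatives. For $\psi\in\Psi$, let
$\rho=\trd$ be the density with score $s=-2\tanh+\psi$. Then $|s|,|s'|\le3$ and
$ce^{-3|y|}\le\rho(y)\le Ce^{-|y|}$ with absolute constants $c,C>0$. For
$h\le1/4$,
\[
v^h(y)=\frac{\E[w\,(s(y)-s(y-hZ))]}{\E[w]},\qquad
w=\frac{\rho(y-hZ)}{\rho(y)}\in\big[e^{-3h|Z|},e^{3h|Z|}\big].
\]
As $|w-1|\le3h|Z|e^{3|Z|/4}$, it follows that, uniformly in $y$ and $\psi$,
\begin{equation}\label{eq:expansion}
v^h=s-s*\kappa^h+O(h^2)=O(h).
\end{equation}

\emph{The hypotheses hold for every $\psi\in\Psi$.}
Condition (S1) is clear, and the uniform bound \eqref{eq:expansion} gives (S3),
(i) and (ii). Now fix $h$. Since $|\kappa'|,|\kappa''|\le\kappa$, the derivative of
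$v^h$ is bounded. So is $\log(q^h/\rho)=\log\E[w]$, and both forms of (iii) follow.
The displacement $u_t(y)=X(t)-y$ of the particle starting at $y$ solves
\[
\dot u_t(y)=s(y+u_t(y))-
\frac{\int(\kappa^h)'(y+u_t(y)-x-u_t(x))\,\rho(x)\rd x}
     {\int\kappa^h(y+u_t(y)-x-u_t(x))\,\rho(x)\rd x}.
\]
On the space of bounded continuous functions, the right-hand side is bounded by
$3+1/h$ and Lipschitz with constant $3+4/h^2$, so the flow exists. Bounded speeds
and $|\kappa'|\le\kappa$ imply that $q_t^h/\rho$, $\rho/q_t^h$ and
$\partial_tq_t^h/\rho$ are bounded for $|t|\le1$. Dominated convergence gives (S2).

\emph{Choice of $\psi$.}
By \eqref{eq:D} and dominated convergence, $D^h$ is continuous in $\psi$. Hence the
sets $U_n=\{\psi\in\Psi: D^h<0\text{ for some }h<1/n\}$, $n\ge4$, are open. By
Baire's theorem it suffices to show that each is dense.

Compactly supported functions are dense in $\Psi$: approximate $\psi$ by
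$(1-1/N)\,\psi\,\eta(\cdot/N)$, where $\eta\in C_c^\infty(\R)$ equals $1$ near $0$
and $|\eta|,|\eta'|\le1$. Let $\psi_0\in\Psi$ have compact support. Choose
$0\ne\chi\in C_c^\infty(\R)$ with $|\chi|,|\chi'|\le\frac12$, supported to the
right of the support of $\psi_0$, and set
\[
f(y)=h\,\chi(y)\sin(y/h),\qquad\psi=\psi_0+f\in\Psi .
\]
If the support of $\chi$ is far enough out, $\psi$ lies in any prescribed
neighbourhood of $\psi_0$ for all $h\le1/4$. As $\kappa$ is even, Taylor's theorem
gives $f*\kappa^h=\lambda f+O(h^2)$, and $s_0*\kappa^h=s_0+O(h^2)$ for
$s_0=-2\tanh+\psi_0$. By \eqref{eq:expansion}, uniformly on $\R$,
\[
v^h=(1-\lambda)f+O(h^2),\qquad g^h=v^h*\kappa^h=\lambda(1-\lambda)f+O(h^2).
\]
Therefore $D^h=\lambda(1-\lambda)^2\int\rho f^2+O(h^3)$. The lower bound on $\rho$
gives $\liminf_{h\to0}h^{-2}\int\rho f^2\ge\frac c2\int e^{-3|y|}\chi(y)^2\rd y>0$.
Since $\lambda<0$, we obtain $D^h<0$, and thus $\psi\in U_n$, for small $h$. \qed

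\end{document}
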